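\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\He}{\mathit{He}}
\newcommand{\mg}{\mathcal{G}}

\title{On the Variance of Least Squares Policy Evaluation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Goyal, Chakravorty, Wang and Mohamed on the number of Gaussian samples that controls the error covariance of least squares policy evaluation in a polynomial basis. We give a short, non-asymptotic proof, built on a comparison of Hermite coefficients and a scalar recursion. It shows that the sample size which they obtain for the Hermite basis suffices for every polynomial basis. Their bound follows, with its exact constants, under a normalization that holds automatically for complete bases ordered by degree. We further show that the original statement, which omits this normalization, is false without it.
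\end{abstract}

\section{Introduction}

Many Reinforcement Learning (RL) methods evaluate a policy by fitting its cost-to-go function to sampled transitions in the least squares sense \cite{LP}. The error covariance of the fit is a multiple of the inverse of an empirical Gram matrix. Thus, the estimate is reliable only when there are enough samples to keep this matrix away from singularity. For a scalar Gaussian state and a polynomial basis of degree $M$, Goyal, Chakravorty, Wang and Mohamed \cite[Theorem 1]{GCWM} give an explicit sample size in terms of the variance of $x^{2M}$. They call its rapid growth in $M$ the ``Curse of Variance''.

The argument in \cite{GCWM} expands the inverse in a Neumann series, and therefore has to bound the norm of the whole sampling error. To do so, it treats the empirical moments as exactly Gaussian, and sets the errors of all but the highest moment to zero. These steps are approximations. The second is not valid even in the limit, since all the moment errors decay at the same rate. We are not aware of a later proof of the theorem.

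Prior research offers general tools for such problems. The standard analysis of random least squares \cite{CDL} needs bounded basis functions, and the instability of the Hermite case is documented in \cite{TZ}. Lower bounds on a Gram matrix need only fourth moments: they have been proved by PAC-Bayesian smoothing \cite{Oliveira,Zhivotovskiy}, and by a Gaussian comparison that rests on Stahl's theorem \cite{Tropp}. Combined with Gaussian hypercontractivity, these results give better growth for large $M$, but they do not give the constants of \cite{GCWM} for small $M$ (see Section III).

As in those works, we bound the Gram matrix from below only. The heavy tails of the polynomials are then harmless, because $e^{-w}\le 1-w+w^2/2$ for all $w\ge0$ (cf.\ \cite{Maurer,Oliveira,Tropp}). We remove one sample at a time from a trace exponential, which is the method of Ahlswede and Winter \cite{AW}. We avoid a dimensional factor by using the test function $e^w-1-w$ of Hsu, Kakade and Zhang \cite{HKZ} and Minsker \cite{Minsker}. The resulting trace estimate has the form of \cite[Theorem 4.2]{MR}, where it is derived from Lieb's concavity theorem. These devices are not ours. What we add is the moment comparison that makes them produce the exact constant, a direct treatment of degree one, and the correction of the statement.

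The paper establishes the following.

1. One sample size, that of the Hermite basis, suffices for every polynomial basis of degree $M$. The proof uses no series inversion, normal approximation, truncation, smoothing or hypercontractivity, and it quotes no concentration theorem.

2. The bound of \cite{GCWM} follows, with unchanged constants, whenever a normalization $\gamma\ge1$ holds. This includes the monomials $1,\dots,x^M$ and the Hermite basis.

3. For every $0<\gamma<1$, there is a basis for which the bound of \cite{GCWM} fails. Hence, the statement cannot be proved in the generality in which it is printed.

\textbf{Outline of Paper.} Section II recalls the setting and the original bound. Section III states the results and applies them to particular bases. Section IV shows that the normalization is needed, and Section V concludes. The proofs are in the Appendix.

\section{Problem Formulation}

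The theorem concerns a single step of policy evaluation, so we drop the time index. Norms are Euclidean or spectral, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\textit{\textbf{Sampling Model:}} The states $x^{(1)},\dots,x^{(R)}$ are independent copies of $x\sim\mathcal N(0,\sigma_X^2)$. The cost-to-go is fitted in a basis $\phi=(\phi^1,\dots,\phi^N)^\top$, from observations with i.i.d.\ noise of variance $\sigma_v^2>0$. The true and empirical Gram matrices are
\begin{equation*}
\mg=E[\phi(x)\phi(x)^\top],\qquad
\mg^R=\frac1R\sum_{i=1}^R\phi(x^{(i)})\phi(x^{(i)})^\top,
\end{equation*}
and the error covariance is $P^R=\sigma_v^2(R\mg^R)^{-1}$. We set $\|P^R\|=\infty$ if $\mg^R$ is singular.

\begin{assumption}\label{A1}
We have $\phi(x)=H(1,x,\dots,x^M)^\top$ for a constant matrix $H$ and some $M\ge1$. The matrix $\mg$ is invertible, and $\|\mg^{-1}\|\le C$.
\end{assumption}

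\textit{\textbf{The Variance Bound:}} Let $H_M$ be the last column of $H$ and $H^N$ its last row. Let $C'\ge\|H_M\|\|H^N\|$, and put
\begin{equation*}
\sigma_{2M}^2=\var(x^{2M})=[(4M-1)!!-(2M-1)!!^2]\sigma_X^{4M}.
\end{equation*}
Given $0<\beta<1$, $\delta>0$ and $n>0$, Theorem 1 of \cite{GCWM} asserts that the condition
\begin{equation}\label{orig}
R>\max\Big[\Big(\frac n\beta CC'\Big)^2\sigma_{2M}^2,\ \frac{\sigma_v^2C}{\delta(1-\beta)}\Big]
\end{equation}
guarantees
\begin{equation}\label{goal}
\Prob(\|P^R\|\le\delta)>1-2e^{-n^2/2}.
\end{equation}
The samples are called ``required'' in \cite{GCWM}, but the argument given there is for sufficiency, and we read the theorem in that sense. Define
\begin{equation}\label{Kdef}
K=\frac{(4M-1)!!-(2M-1)!!^2}{M!^2},\quad \gamma=CC'M!\,\sigma_X^{2M}.
\end{equation}
Then the first term in \eqref{orig} equals $\gamma^2Kn^2/\beta^2$.

\section{Convergence of Policy Evaluation}

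We first study the Hermite basis, and then transfer the result to all the others. Let $z=x/\sigma_X$ and $z_i=x^{(i)}/\sigma_X$. Let $\He_k$ be the monic Hermite polynomials, so that the $h_k=\He_k/\sqrt{k!}$ are orthonormal for the law of $z$. Put $h=(h_0,\dots,h_M)^\top$ and
\begin{equation*}
S=\frac1R\sum_{i=1}^Rh(z_i)h(z_i)^\top,\qquad V=E\big[(h(z)h(z)^\top)^2\big].
\end{equation*}
The constant $K$ is the variance of $z^{2M}/M!$, which is the leading term of $\|h(z)\|^2$. The key observation is that the lower order terms of $\|h(z)\|^2$ do not increase this variance. It has the following consequence.

\begin{lemma}\label{moments}
If $M\ge2$, then $\|V\|\le K$ and $\Tr V\le\frac32K$.
\end{lemma}
\noindent\emph{Proof:} See Appendix.

\smallskip
These two bounds control the smallest eigenvalue of $S$.

\begin{proposition}\label{tail}
\textbf{Lower tail of the Gram matrix.} For all $M\ge1$, $R\ge1$ and $0<\beta<1$,
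\begin{equation*}
\Prob\big(\lambda_{\min}(S)<1-\beta\big)\le2e^{-R\beta^2/(2K)}.
\end{equation*}
\end{proposition}
\noindent\emph{Proof:} See Appendix.

\smallskip
A semidefinite inequality is preserved by any linear change of basis. This gives the main result.

\begin{theorem}\label{main}
\textbf{Variance in any polynomial basis.} Let Assumption \ref{A1} hold, and let $0<\beta<1$, $\delta>0$ and $n>0$. Then \eqref{goal} holds whenever
\begin{equation}\label{new}
R>\max\Big[\frac{n^2}{\beta^2}K,\ \frac{\sigma_v^2C}{\delta(1-\beta)}\Big].
\end{equation}
\end{theorem}
\noindent\emph{Proof:} See Appendix.

\begin{corollary}\label{cor}
\textbf{The bound of \cite{GCWM}.} If $\gamma\ge1$, then \eqref{orig} implies \eqref{goal}. Moreover, $\gamma\ge1$ whenever $h_M(x/\sigma_X)$ lies in the span of the basis and $C'\ge\|H_M\|^2$. In particular, this covers every basis of the polynomials of degree at most $M$ that is listed in strictly increasing degree, for all admissible $C$ and $C'$.
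\end{corollary}
\noindent\emph{Proof:} See Appendix.

\begin{remark}
The highest moment enters $\mg^R$ through the matrix $H_MH_M^\top$, which appears as $H_MH^N$ in the proof in \cite{GCWM}. The condition that belongs to that argument is therefore $C'\ge\|H_M\|^2$. With this correction, Corollary \ref{cor} applies to every square invertible $H$.
\end{remark}

\subsection{Sample Complexity}

\paragraph{Monomial Basis} For $1,x,\dots,x^M$ we may take $C'=1$, and Corollary \ref{cor} gives \eqref{orig} for every $\sigma_X$. Here $C\ge1$, because $\mg$ has a diagonal entry equal to $1$. Thus, for $\sigma_X\ge1$, Theorem \ref{main} improves the first term of \eqref{orig} by a factor $\gamma^2\ge M!^2$.

\paragraph{Hermite (Orthonormal) Basis} Here we may take $C=1$, and Corollary \ref{cor} applies with or without the constant function $h_0$. The number $K$ is exactly the rate stated for this basis in \cite{GCWM}.

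\paragraph{Nonlinear Basis} In \cite{GCWM}, a nonlinear architecture is linearized in its parameters, and the resulting features are assumed to be polynomials. Their coefficient matrix need not have any structure. Theorem \ref{main} applies to any such fixed features with an invertible Gram matrix.

\textbf{Discussion.} The basis and the exploration variance enter \eqref{new} only through $C$. The first term grows at most exponentially, since $K\le4^{-M}\binom{4M}{2M}\binom{2M}{M}\le16^M$. We do not claim that this growth is optimal. Indeed, \cite[Theorem 3.1]{Oliveira} and hypercontractivity allow the first term $49\cdot9^M(M+1+n^2)/\beta^2$. This is smaller for large $M$, but much larger at low orders, where $K=2,\ 24,\ 282.5$ for $M=1,2,3$.

\section{The Necessity of the Normalization}

The constant $1$ in the condition $\gamma\ge1$ cannot be lowered.

\begin{proposition}\label{counter}
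In each of the following cases, there are $\beta,\delta,n,R$ for which \eqref{orig} holds and \eqref{goal} fails.

(a) $\phi=(x/\sigma_X,1)^\top$ with any $0<\sigma_X<1$, $C=1$ and $C'=1/\sigma_X$. Here $\gamma=\sigma_X$.

(b) $\phi=(x,x^2)^\top$ with $\sigma_X^2=1/3$, $C=3$ and $C'=1$. Here $\gamma=2/3$.
\end{proposition}
\noindent\emph{Proof:} See Appendix.

\smallskip
One instance can be checked at once. In case (a), take $\sigma_X=1/10$, $n=2$, $\beta=1/2$ and $\delta=4\sigma_v^2$. Then \eqref{orig} reads $R>\max[0.32,\,0.5]$, and \eqref{goal} promises success with probability above $0.7$. However, for $R=1$ the matrix $\mg^R$ is singular. Case (b) shows that the lower moments cannot be discarded even for monomials in their natural order. Theorem \ref{main} is valid in both cases.

\section{Conclusions and Implications}

We have proved the variance bound of \cite{GCWM}, with its original constants, under a normalization that cannot be dropped. It follows from a bound that holds for all polynomial bases, and that is at least as strong whenever the normalization holds. Both bounds are sufficient conditions. By themselves, they give no lower bound on the sample complexity of RL.

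\onecolumn
\section*{APPENDIX: Detailed Proofs}
\setcounter{subsection}{0}

Throughout, $d=M+1$. We use the Golden--Thompson inequality \cite{Golden,Thompson}, which states that $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for symmetric $A,B$. For completeness, the case that we need is verified in Remark \ref{GT}.

\subsection{Proof of Lemma \ref{moments}}
\begin{IEEEproof}
The polynomials $q_j=\He_{2j}/j!$ are orthogonal, with $q_0=1$ and $E[q_j^2]=\binom{2j}{j}$. We use the classical expansions
\begin{equation*}
h_k^2=\sum_{j=0}^k\binom kj q_j,\qquad\qquad
\frac{z^{2M}}{M!}=\sum_{j=0}^Mb_jq_j,\quad b_j=\frac{1}{(M-j)!}\prod_{i=j+1}^M(2i-1).
\end{equation*}
(With $F(t)=e^{tz-t^2/2}=\sum_k\He_k(z)t^k/k!$, they come from the coefficient of $r^kt^k$ in $F(r)F(t)=e^{rt}F(r+t)$, and that of $t^{2M}$ in $e^{tz}=e^{t^2/2}F(t)$.) Summing the first over $k\le M$ gives
\begin{equation*}
s:=\|h\|^2=\sum_{j=0}^Ma_jq_j,\qquad a_j=\binom{M+1}{j+1}=\frac1{(M-j)!}\prod_{i=j+1}^M(i+1).
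\end{equation*}
Since $i+1\le2i-1$ for $i\ge2$, we have $0\le a_j\le b_j$ for $j\ge1$. By orthogonality, $\var(s)\le\var(z^{2M}/M!)=K$. As $V=E[s\,hh^\top]$ and $E[s]=d$, it follows that
\begin{equation}\label{trace}
\Tr V=E[s^2]\le K+d^2.
\end{equation}
The $2\times2$ block of $V$ belonging to $h_1,h_2$ is diagonal, because $sh_1h_2$ is odd. Since $d\ge3$, its diagonal entries satisfy
\begin{equation*}
E[sh_1^2]=a_0+2a_1=d^2,\qquad E[sh_2^2]=a_0+4a_1+6a_2=d+d^2(d-1)\ge2d^2.
\end{equation*}
By interlacing, the two largest eigenvalues of $V\succeq0$ satisfy $\lambda_1\ge2d^2$ and $\lambda_2\ge d^2$. Hence $2d^2\le\lambda_1\le\Tr V-\lambda_2\le K$. This gives $\|V\|\le K$ and, by \eqref{trace}, $\Tr V\le\frac32K$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{tail}}
\begin{IEEEproof}
Let $\rho=\Prob(\lambda_{\min}(S)<1-\beta)$ and $y=R\beta^2/(2K)$. We must show that $\rho\le2e^{-y}$, so we may assume $e^y\ge2$.

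\emph{The case $M\ge2$.} Put
\begin{equation*}
\theta=\beta/K,\qquad \eta=e^{\theta^2K/2}-1,\qquad Z_k=\theta\sum_{i=1}^k\big(I-h(z_i)h(z_i)^\top\big).
\end{equation*}
Then $E[Z_k]=0$, and $e^{Z_k}$ is bounded because $Z_k\preceq k\theta I$. We have
\begin{equation}\label{onestep}
E[e^{Z_1}]\preceq e^\theta\big(I-\theta I+\tfrac12\theta^2V\big)\preceq e^{\theta^2V/2}\preceq I+\eta V/K.
\end{equation}
Each step applies a scalar inequality to the eigenvalues of a single matrix. The first uses $e^{-w}\le1-w+w^2/2$ for $w\ge0$. The second uses $1+w\le e^w$. The third uses the convexity of $w\mapsto e^{\theta^2w/2}$ on $[0,K]$, which contains the spectrum of $V$ by Lemma \ref{moments}.

Let $\psi(w)=e^w-1-w\ge0$ and $A_k=E[\psi(Z_k)]=E[e^{Z_k}]-I\succeq0$. By Golden--Thompson, independence, \eqref{onestep} and Lemma \ref{moments},
\begin{equation*}
\Tr A_{k+1}\le\Tr\big[(I+A_k)(I+\eta V/K)\big]-d\le(1+\eta)\Tr A_k+\tfrac32\eta .
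\end{equation*}
Since $A_0=0$, this gives $\Tr A_R\le\frac32[(1+\eta)^R-1]=\frac32(e^y-1)$.

If $\lambda_{\min}(S)<1-\beta$, then $Z_R=R\theta(I-S)$ has an eigenvalue above $R\theta\beta=2y$, and so $\Tr\psi(Z_R)\ge\psi(2y)$. Markov's inequality yields
\begin{equation*}
\rho\le\frac32\cdot\frac{e^y-1}{e^{2y}-1-2y}\le2e^{-y}.
\end{equation*}
The last step rearranges to $e^{2y}+3e^y\ge4+8y$, which holds because $e^{2y}\ge4$ and $3e^y\ge3ey\ge8y$.

\emph{The case $M=1$.} Here $h=(1,z)^\top$ and $K=2$, and $e^y\ge2$ forces $R\ge2$. Let $\bar z$ be the sample mean. The variables $U=R\bar z^2\sim\chi^2_1$ and $Q=\sum_i(z_i-\bar z)^2\sim\chi^2_{R-1}$ are independent. The matrix
\begin{equation*}
S-(1-\beta)I=\begin{bmatrix}\beta&\bar z\\ \bar z&(Q+U)/R-1+\beta\end{bmatrix}
\end{equation*}
has a negative eigenvalue exactly when its determinant is negative, that is, when $U>\beta Q/(1-\beta)-R\beta$. For every real $w$, we have $\Prob(U>w)\le\Prob(\chi_2^2>w)\le e^{-w/2}$. Conditioning on $Q$ therefore gives
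\begin{equation*}
\rho\le e^{R\beta/2}E\big[e^{-\beta Q/(2(1-\beta))}\big]=e^{R\beta/2}(1-\beta)^{(R-1)/2}
\le e^{-y+\beta/2+\beta^2/4-\beta^3/6}\le e^{7/12}e^{-y}<2e^{-y}.
\end{equation*}
Here we used $\ln(1-\beta)\le-\beta-\beta^2/2-\beta^3/3$ with $R-1\ge1$, and then the fact that $\beta/2+\beta^2/4-\beta^3/6$ increases on $[0,1]$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}
\begin{IEEEproof}
By \eqref{new}, $R\beta^2/(2K)>n^2/2$. Thus, by Proposition \ref{tail}, $S\succeq(1-\beta)I$ with probability greater than $1-2e^{-n^2/2}$. Write $\phi(x)=Th(z)$ for a constant matrix $T$, so that $\mg=TT^\top$. On that event, $\mg^R=TST^\top\succeq(1-\beta)\mg\succeq\frac{1-\beta}{C}I$, and hence $\|P^R\|\le\sigma_v^2C/(R(1-\beta))<\delta$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor}}
\begin{IEEEproof}
If $\gamma\ge1$, then \eqref{orig} implies \eqref{new}, and Theorem \ref{main} applies. Next, suppose that $a^\top\phi(x)=h_M(x/\sigma_X)$ and $C'\ge\|H_M\|^2$. Then $1=a^\top\mg a\ge\|a\|^2/C$. Comparing the coefficients of $x^M$ gives
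\begin{equation*}
\frac1{M!\,\sigma_X^{2M}}=(a^\top H_M)^2\le C\|H_M\|^2\le CC',
\end{equation*}
that is, $\gamma\ge1$. Finally, if only the last basis function has degree $M$, then the only nonzero entry of $H_M$ lies in the row $H^N$. Hence $\|H_M\|^2\le\|H_M\|\|H^N\|\le C'$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{counter}}
\begin{IEEEproof}
In both cases $\mg=I/C$. We first choose $p=a^\top\phi$ with $E[p^2]=1$, so that $\|a\|^2=C$, and with $v:=\var(p^2)>\gamma^2K$. In case (a), take $p=x/\sigma_X$, for which $v=2>2\sigma_X^2=\gamma^2K$. In case (b), take $p=\sqrt{3/5}\,(x+2x^2)$, for which
\begin{equation*}
v=\tfrac9{25}E[x^4+24x^6+16x^8]-1=\tfrac{854}{75}>\tfrac{800}{75}=\gamma^2K.
\end{equation*}
Fix $L$ with $\gamma^2K<L<v$. Since $\ln\Prob(z>w)\sim-w^2/2$ as $w\to\infty$, we can fix $n$ such that $\Prob(z>n\sqrt{L/v})>2e^{-n^2/2}$. For large $R$, put $\beta=n\sqrt{L/R}$ and $\delta=\sigma_v^2C/(R(1-\beta)-1)$. Then \eqref{orig} holds. However, $\|P^R\|\le\delta$ implies
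\begin{equation*}
\sum_{i=1}^Rp(x^{(i)})^2=R\,a^\top\mg^Ra\ge\frac{\sigma_v^2C}{\delta}=R-n\sqrt{LR}-1.
\end{equation*}
By the Central Limit Theorem, the probability of this last inequality tends to $1-\Prob(z>n\sqrt{L/v})<1-2e^{-n^2/2}$ as $R\to\infty$. Thus, \eqref{goal} fails for all large $R$.
\end{IEEEproof}

\begin{remark}\label{GT}
\textit{Golden--Thompson in rank one.} Multiples of $I$ factor out of an exponential, so we used only the inequality $\Tr e^{A-uu^\top}\le\Tr(e^Ae^{-uu^\top})$ for a vector $u\ne0$. To verify it, let $B_r=A-ruu^\top$ and $g(r)=u^\top e^{B_r}u=-\frac{d}{dr}\Tr e^{B_r}$. The formula for the derivative of a matrix exponential, and H\"older's inequality in an eigenbasis of $B_r$, give
\begin{equation*}
-\frac{dg}{dr}=\int_0^1(u^\top e^{\tau B_r}u)(u^\top e^{(1-\tau)B_r}u)\,d\tau\le\|u\|^2g(r).
\end{equation*}
Hence $g(r)\ge g(0)e^{-r\|u\|^2}$. Integrating over $0\le r\le1$, we obtain
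\begin{equation*}
\Tr e^{A-uu^\top}\le\Tr e^A-\frac{1-e^{-\|u\|^2}}{\|u\|^2}\,u^\top e^Au=\Tr(e^Ae^{-uu^\top}).
\end{equation*}
\end{remark}

\end{document}
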